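# The Complexity of the Prefix Classes of HyperLTL with Stuttering, Contexts, and Fixpoints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Regaud and Zimmermann proved that model-checking HyperLTL with stuttering, with contexts, or with both is equivalent to truth in second-order arithmetic. We determine the exact complexity for every quantifier prefix. If the prefix has at least two quantifiers and $k$ blocks, the problem is $\Sigma^1_k$-complete or $\Pi^1_k$-complete, according to the first quantifier. The lower bounds hold for a fixed sentence, and also for a fixed system with two vertices. We classify satisfiability and finite-state satisfiability for every prefix as well, and here stuttering and contexts behave differently.

Finally, we treat all prefixes of length at least two for the asynchronous fixpoint logic $H_\mu$. Its model-checking problem lies exactly one level higher, and its satisfiability problem is $\Sigma^1_2$-complete.

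## 1 Introduction

Hyperproperties [6] constrain several executions of a system at once, as information-flow policies typically do. HyperLTL [5] specifies them by placing trace quantifiers in front of an LTL formula. Its model-checking problem is decidable, but it can only read the quantified traces in lockstep. Several logics lift this restriction.

- HyperLTL$_S$ [3] lets each trace skip to the next position at which an LTL-definable observation changes.
- HyperLTL$_C$ [3] has contexts, which advance some traces while the others wait.
- GHyLTL$_{S+C}$ [2] combines both mechanisms with past operators and non-prenex quantification.
- A-HLTL [1] quantifies over schedules for the traces.
- $H_\mu$ [12] has fixpoints and a separate next operator for each trace.

Bozzelli, Peron, and Sánchez proved that model-checking is undecidable for HyperLTL$_S$ and HyperLTL$_C$ [3], and that the existence of a single-trace model is undecidable for HyperLTL$_C$ [4]. Regaud and Zimmermann [15] then showed that, for the first three logics, satisfiability is $\Sigma^1_1$-complete and model-checking is equivalent to truth in second-order arithmetic. They later proved the same equivalence for finite-state satisfiability [16] and for A-HLTL [17], leaving $H_\mu$ open.

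These results allow arbitrarily many quantifiers, whereas typical specifications have two or three. The reductions in [15] spend a trace quantifier on every number quantifier, and further ones on multiplication. They therefore do not locate, for example, the model-checking problem for sentences $\forall x.\exists y.\psi$. Our goal is to settle the complexity of every prefix. Table 1 lists the results.

**Table 1.** Completeness results for prenex sentences. "S" is HyperLTL$_S$, and "C" stands for both HyperLTL$_C$ and GHyLTL$_{S+C}$. For a prefix $Q$ with $k$ blocks, $\mathcal C(Q)$ is $\Sigma^1_k$ if $Q$ starts with $\exists$, and $\Pi^1_k$ otherwise.

| Prefix $Q$ | Satisfiability, S | Satisfiability, C | Model-checking, S and C | Finite-state sat., S | Finite-state sat., C |
|---|---|---|---|---|---|
| $\exists$ or $\forall$ | PSpace | PSpace | PSpace | PSpace | PSpace |
| $\forall^n$, $n\ge2$ | PSpace | $\Sigma^1_1$ | $\Pi^1_1$ | PSpace | $\Sigma^0_1$ |
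| $\exists\forall^n$, $n\ge1$ | PSpace | $\Sigma^1_1$ | $\Sigma^1_2$ | PSpace | $\Sigma^1_2$ |
| all others | $\Sigma^1_1$ | $\Sigma^1_1$ | $\mathcal C(Q)$ | $\mathcal C(Q)$ | $\mathcal C(Q)$ |

First, we show how to verify an infinite computation with two traces. One is a ruler, divided into blocks of growing length, and the other holds the computation. Neither can be verified alone, since one variable gives no more than LTL. Instead, each trace verifies the other, and this works even if they are bound by opposite quantifiers. The construction yields the lower bounds for satisfiability.

Then, we study model-checking. For $k\ge2$, already $k$ trace quantifiers reach level $k$ of the analytical hierarchy, and adding quantifiers to existing blocks does not increase the complexity. For instance, the prefix $\forall\exists$ is $\Pi^1_2$-complete. The reductions are computable uniformly in $k$, so they imply the equivalence with second-order arithmetic. For non-prenex GHyLTL$_{S+C}$, we obtain this equivalence with two variables and one proposition.

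Next, we consider finite-state satisfiability. Here the sentence must force the system to have enough traces, without using additional quantifiers. Finally, we show that fixpoints raise the analytical classes in the "C" columns by exactly one level.

Several ideas come from earlier work. Computation tables with a recurrence condition are a standard source of high undecidability [13]. Finkel used blocks of growing length to simulate machines by two-tape Büchi automata, and proved universality of these automata $\Pi^1_2$-complete [9, 10]. The $\exists\exists$ case of our result on $H_\mu$ is a close relative of that theorem. Forcing a finite system to have many traces through topological closure is an idea from [11, 16].

## 2 Preliminaries

A trace over a finite set $\mathrm{AP}$ of propositions is an element of $(2^{\mathrm{AP}})^\omega$. Its $p$-*track* is the sequence of truth values of $p$. A transition system $\mathcal T$ is a finite directed graph without dead ends, with a nonempty set of initial vertices and vertex labels from $2^{\mathrm{AP}}$. We write $\mathrm{Tr}(\mathcal T)$ for the label sequences of its infinite paths from initial vertices.

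By König's lemma, $\mathrm{Tr}(\mathcal T)$ is *closed*: it contains $\sigma$ whenever each prefix of $\sigma$ extends to a trace of $\mathcal T$. The *full system* is the complete graph on $2^{\mathrm{AP}}$, with loops and with all vertices initial. It has all traces.

**Stuttering.** PLTL is LTL with next ($\mathbf X$), until ($\mathbf U$), and their past versions $\mathbf Y$ and $\mathbf S$. We use $\mathbf F$ and $\mathbf G$ as usual. Let $\Gamma$ be a finite set of PLTL formulas. A position $i$ of a trace is a *proper $\Gamma$-changepoint* if $i=0$ or some formula in $\Gamma$ has different values at $i-1$ and $i$. The *$\Gamma$-changepoints* are the proper ones and, if there is a last proper one, all later positions. The $\Gamma$-successor of $i$ is the least changepoint above $i$. For $i>0$, its $\Gamma$-predecessor is the greatest changepoint below $i$.

**Generalized HyperLTL with Stuttering and Contexts.** We follow [15]. The formulas of GHyLTL$_{S+C}$ are

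$$\varphi::=p_x\mid\neg\varphi\mid\varphi\vee\varphi\mid\langle C\rangle\varphi\mid\mathbf X_\Gamma\varphi\mid\varphi\,\mathbf U_\Gamma\,\varphi\mid\mathbf Y_\Gamma\varphi\mid\varphi\,\mathbf S_\Gamma\,\varphi\mid\exists x.\varphi\mid\forall x.\varphi .$$

A context $C$ is a nonempty subset of $\mathsf{VAR}$, which we take to be the set of variables quantified in the sentence at hand. We omit the label $\Gamma=\emptyset$.

A formula is evaluated over a nonempty set $\mathcal L$ of traces, a context $C$, and an assignment of traces with pointers to variables.

- The atom $p_x$ holds if $p$ holds at the pointer of $x$.
- $\langle C'\rangle$ replaces the context by $C'$.
- A forward step moves the pointer of each assigned variable in $C$ to its $\Gamma$-successor. The operators $\mathbf X_\Gamma$ and $\mathbf U_\Gamma$ are next and until along forward steps.
- $\mathbf Y_\Gamma$ and $\mathbf S_\Gamma$ use $\Gamma$-predecessors in the same way, and require these to exist.
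- Quantifiers bind a variable to a trace of $\mathcal L$ with pointer $0$.

Sentences are evaluated in the context $\mathsf{VAR}$, and $\mathcal T\models\varphi$ means $\mathrm{Tr}(\mathcal T)\models\varphi$.

The fragments HyperLTL$_S$ and HyperLTL$_C$ consist of prenex sentences without past operators, in labels or elsewhere. The former has no context operators, and the latter has only the label $\emptyset$.

**Remark 1.** The $\Gamma$-successor of $i$ is the next position at which a formula of $\Gamma$ changes its value, if there is one, and $i+1$ otherwise. Hence, a quantifier-free formula of either fragment depends only on the suffixes that start at the pointers.

**Problems and Prefixes.** Satisfiability asks whether a sentence has a nonempty model. Finite-state satisfiability asks whether some transition system satisfies it. Model-checking asks whether a given transition system satisfies it.

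The *prefix* of a prenex sentence is its sequence $Q\in\{\exists,\forall\}^+$ of quantifiers. Its blocks are the maximal runs of equal quantifiers, and $\mathcal C(Q)$ is defined in Table 1. Unused quantifiers do not affect truth. So, a lower bound for $Q$ applies to every prefix that has $Q$ as a subsequence.

**Arithmetic and Complexity Classes.** For undecidable problems, we use computable many-one reductions. We need three standard facts about the analytical hierarchy [18, Chapter 16], all of which hold effectively. Let $k\ge1$.

- **(A1)** The $\Sigma^1_k$ predicates are closed under $\wedge$, $\vee$, both number quantifiers, and existential set quantifiers. The true $\Sigma^1_k$ sentences form a $\Sigma^1_k$-complete set. The dual statements hold for $\Pi^1_k$.
- **(A2)** Let $Q_1\cdots Q_k$ be alternating with $Q_k=\exists$, and let $A\in\mathcal C(Q_1\cdots Q_k)$. There is a computable predicate $R$ such that $e\in A$ iff $Q_1X_1\cdots Q_kX_k\,\forall m\,\exists n.\,R(e,m,n,X_1,\dots,X_k)$. The $X_j$ range over subsets of $\mathbb N$.
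- **(A3)** For each $\Pi^1_1$ predicate there is a nonempty tree in $\mathbb N^*$, uniformly computable from the arguments, that has no infinite branch iff the predicate holds.

## 3 Verifying Computations with Two Traces

This section contains the construction behind our undecidability results. Each formula has a *stuttering version* in HyperLTL$_S$ and a *context version* in HyperLTL$_C$.

A *machine* with $m\ge0$ inputs is a deterministic Turing machine with one tape, with cells $0,1,2,\dots$, that never halts and never leaves the tape. Its inputs are sets $X_0,\dots,X_{m-1}\subseteq\mathbb N$. It starts in state $q_0$ on cell $0$, which contains $\triangleright$. Cell $n+1$ initially contains the vector $a_n\in\{0,1\}^m$ that records which inputs contain $n$. The machine *accepts* if it visits a state $q_{\mathrm{acc}}$ infinitely often. A number $e$ is supplied as the set $\{0,\dots,e-1\}$.

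**Lemma 1.** *Let $Q_1\cdots Q_k$ be alternating with $Q_k=\exists$. From a definition of $A\in\mathcal C(Q_1\cdots Q_k)$, one can compute a machine $M$ such that*
$$e\in A\iff Q_1X_1\cdots Q_kX_k.\ M\text{ accepts }(e,X_1,\dots,X_k).$$

*Proof.* Take $R$ from (A2). For $m=0,1,\dots$ in turn, $M$ searches for an $n$ that satisfies $R$. It visits $q_{\mathrm{acc}}$ once after each successful search. ∎

Fix a machine $M$ and its inputs. Let $c_n(j)$ be the content of cell $j$ at time $n$, paired with the state if the head is there. At time $n$, the head has not gone beyond cell $n$, so $c_n(n+1)=a_n$. The *table* of $M$ is the concatenation of the rows

$$\vdash\ c_n(0)\ \cdots\ c_n(n+1)\ \dashv\qquad(n=0,1,2,\dots).$$

Row $n$ has length $n+4$ and starts at position $t_n=n(n+7)/2$. It contains $a_n$ at position $u_n=t_{n+1}-2$. We index the symbols within a row from $0$.

Let $\Delta$ be the finite alphabet of the tables of $M$. There is a function $f\colon\Delta^3\to\Delta$ with the following property. For $0\le j\le n+1$, it maps the symbols with indices $j,j+1,j+2$ in row $n$ to the symbol with index $j+1$ in row $n+1$. This is the usual local rule of $M$, with $\vdash$ and $\dashv$ treated as cells without the head.

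We use the elements of $\Delta$ as propositions, along with a proposition $b$. The *blocks* of a trace are the maximal intervals on which $b$ is constant. A trace is a *ruler* if its blocks have lengths $4,5,6,\dots$. We intend a variable $r$ to hold a ruler and a variable $z$ to hold the table:

```
r:  b b b b . . . . . b b b b b b . ...
z:  ⊢ * * ⊣ ⊢ * * * ⊣ ⊢ * * * * ⊣ ⊢ ...
```

The following formulas say that $r$ has infinitely many blocks and that $z$ marks their first and last positions:

$$\begin{aligned}
\mathit{end}&=b_r\leftrightarrow\mathbf X\neg b_r,\qquad\qquad \mathit{inf}=\mathbf{GF}\,\mathit{end},\\
\mathit{fit}&={\vdash_z}\wedge\mathbf G({\dashv_z}\leftrightarrow\mathit{end})\wedge\mathbf G({\dashv_z}\leftrightarrow\mathbf X{\vdash_z}).
\end{aligned}$$

In the stuttering version, $\mathit{fit}$ has the further conjunct $\mathbf G\neg b_z$. In both versions, every choice of $r$ admits a $z$ that satisfies $\mathit{fit}$.

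The only asynchronous ingredient is the jump

$$\mathbf J\psi=\begin{cases}\mathbf X_{\{b\}}\psi&\text{in the stuttering version,}\\ \langle r\rangle\big(\neg\mathit{end}\ \mathbf U\ (\mathit{end}\wedge\langle\mathsf{VAR}\rangle\mathbf X\psi)\big)&\text{in the context version.}\end{cases}$$

From it, we define an operator that moves down one row:

$$\mathbf D\psi=\mathbf J\big(\neg\mathit{end}\ \mathbf U\ (\neg\mathit{end}\wedge\mathbf X\,\mathit{end}\wedge\psi)\big).$$

A formula holds *at $i$* if it holds in the context $\mathsf{VAR}$ with all pointers equal to $i$. If no position is mentioned, we mean $i=0$.

**Lemma 2.** *Assume $\mathit{inf}\wedge\mathit{fit}$, and let $\ell_0,\ell_1,\dots$ be the block lengths of $r$. Let $i$ lie in block $n$, and let $\psi$ be an LTL formula about $z$. Then $\mathbf D\psi$ holds at $i$ iff $\ell_{n+1}\ge2$ and $\psi$ holds at $i+\ell_{n+1}-1$.*

*Proof.* In both versions, $\mathbf J$ moves $r$ to the start of block $n+1$ and $z$ to $i+1$. In the stuttering version, this is because $b$ never changes on $z$. The until then requires block $n+1$ to have a second-to-last position. It advances both pointers by $\ell_{n+1}-2$ to reach that position. ∎

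Now fix atoms $\delta_0,\dots,\delta_{m-1}$, which may refer to any variables. The *inputs read* from an assignment are the sets

$$X_j=\{n\mid\delta_j\text{ holds at }u_n\}.$$

Every set is read from a suitable track. Also, the positions $u_n$ do not depend on the assignment. Define

$$\begin{aligned}
\mathit{first}&=\neg\mathit{end}\wedge\mathbf X\neg\mathit{end}\wedge\mathbf X^2\neg\mathit{end}\wedge\mathbf X^3\mathit{end},\\
\mathit{grow}&={\vdash_z}\to\mathbf D{\vdash_z},\\
\mathit{reg}&=\mathit{first}\wedge\mathbf G\,\mathit{grow},\\
\mathit{tab}&=\mathbf X(q_0,\triangleright)_z\wedge\mathbf G\,\mathit{step},
\end{aligned}$$

where $\mathit{step}$ is the conjunction of the following conditions.

- (i) Exactly one proposition of $\Delta$ holds on $z$.
- (ii) If $\mathbf X{\dashv_z}$ holds, then $a_z$ holds, where $a\in\{0,1\}^m$ is the vector of current truth values of the $\delta_j$.
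- (iii) For all $\alpha,\beta,\gamma\in\Delta$ with $\alpha,\beta\ne{\dashv}$, we have $(\alpha_z\wedge\mathbf X\beta_z\wedge\mathbf X^2\gamma_z)\to\mathbf D\,\mathbf X\,f(\alpha,\beta,\gamma)_z$.

**Lemma 3.** *Assume $\mathit{inf}\wedge\mathit{fit}$, and consider the table of $M$ on the inputs read.*

1. *$\mathit{reg}$ holds iff $r$ is a ruler.*
2. *Suppose that $\mathit{first}\wedge\mathbf X(q_0,\triangleright)_z$ holds, and that $\mathit{grow}\wedge\mathit{step}$ holds at $0,\dots,i$. Then the $\Delta$-tracks of $z$ spell the table up to position $i$.*
3. *If $r$ is a ruler, then $\mathit{tab}$ holds iff the $\Delta$-tracks of $z$ spell the table.*

*Proof.* 1. Let $s_n$ be the start of block $n$. By Lemma 2, $\mathit{grow}$ holds at $s_n$ iff $\ell_{n+1}\ge2$ and $s_n+\ell_{n+1}-1$ is the start of a block. For $\ell_{n+1}\ge2$, this number lies strictly between $s_n$ and $s_{n+2}$. So, $\mathit{grow}$ holds at $s_n$ iff $\ell_{n+1}=\ell_n+1$. At all other positions it holds trivially. Finally, $\mathit{first}$ says $\ell_0=4$.

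2. Let $i$ lie in block $n$. By the preceding argument, blocks $0,\dots,n+1$ occupy the positions of rows $0,\dots,n+1$. So, within blocks $0,\dots,n$, the operator $\mathbf D$ moves $z$ to the same index of the next block.

We proceed by induction on positions up to $i$. By (i), it suffices to show that the correct symbol is present. Consider a position in row $n'$. Indices $0$ and $n'+3$ are correct by $\mathit{fit}$, and index $n'+2$ is correct by (ii). For $n'=0$, index $1$ is correct by assumption. For $n'>0$, indices $1,\dots,n'+1$ are correct by (iii), applied in row $n'-1$.

3. One direction follows from the first two items. Conversely, the table satisfies (i) and (ii) by definition. A triple as in (iii) lies within one row, so (iii) follows from Lemma 2 and the choice of $f$. ∎

For a machine with inputs $(e,X_1,\dots,X_k)$, $k\ge1$, we take fresh propositions $\mathit{in}$ and $d$ and set $\delta_0=\mathit{in}_z$ and $\delta_k=d_z$. The remaining $\delta_j$ will refer to variables other than $z$. Let $\mathit{num}_e$ be an LTL formula saying that the $\mathit{in}$-track of $z$ is $1^{t_e}0^\omega$. It makes the first input equal to $e$. Put

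$$\mathit{run}_e=\mathit{num}_e\wedge\mathit{tab}\wedge\mathbf{GF}\,\mathit{acc},\qquad \mathit{good}_e=\mathit{inf}\wedge\mathit{fit}\wedge\mathit{reg}\wedge\mathit{run}_e,$$

where $\mathit{acc}$ says that the symbol on $z$ contains $q_{\mathrm{acc}}$. Lemma 3 gives the following.

**Corollary 1.** *Fix traces for all variables but $z$, with $r$ a ruler, and let $X_1,\dots,X_{k-1}$ be the inputs read from them. Some trace for $z$ satisfies $\mathit{fit}\wedge\mathit{run}_e$ iff $M$ accepts $(e,X_1,\dots,X_k)$ for some $X_k$.*

The formula $\mathit{fit}\wedge\mathit{run}_e$ depends only on the tracks of $z$ for $\Delta\cup\{\mathit{in},d\}$, except that the stuttering version forbids $b$ on $z$.

## 4 Satisfiability

We begin with the decidable cases, for all three problems at once. For past-free formulas, the translation to LTL below is Proposition III.1 of [3].

**Lemma 4.** *For the prefixes $\exists$ and $\forall$, all three problems are PSpace-complete for all three logics. For HyperLTL$_S$ and prefixes in $\forall^+\cup\exists\forall^*$, satisfiability and finite-state satisfiability are PSpace-complete.*

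*Proof.* Hardness is inherited from LTL [19]. With one variable, contexts have no effect. The proper $\Gamma$-changepoints are defined by

$$c'=\neg\mathbf Y\,\mathrm{true}\vee\bigvee_{\theta\in\Gamma}(\theta\leftrightarrow\mathbf Y\neg\theta),$$

and all changepoints by $c=c'\vee\mathbf G\neg c'$. Apply the replacements

$$\mathbf X_\Gamma\psi\mapsto\mathbf X(\neg c\,\mathbf U\,(c\wedge\psi)),\qquad \psi_1\mathbf U_\Gamma\psi_2\mapsto\psi_2\vee\big(\psi_1\wedge\mathbf X((c\to\psi_1)\,\mathbf U\,(c\wedge\psi_2))\big),$$

and their analogues with $\mathbf Y$ and $\mathbf S$. The result is an equivalent PLTL formula with polynomially many distinct subformulas. For this size measure, PLTL satisfiability and model-checking are in PSpace [19]. Moreover, a satisfiable PLTL formula has an ultimately periodic model, which is the only trace of some transition system.

Now let $\varphi$ be a HyperLTL$_S$ sentence with a prefix in $\forall^+\cup\exists\forall^*$. If $\varphi$ has a model, it has a singleton model: keep the existential witness, or any trace if there is no existential quantifier. On a singleton, all pointers remain equal. So, we may identify all variables and use the first part. ∎

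**Lemma 5.** *Satisfiability is $\Sigma^1_1$-hard for HyperLTL$_C$ with any prefix of length two, and for HyperLTL$_S$ with the prefixes $\exists\exists$ and $\forall\exists$.*

*Proof.* Apply Lemma 1 with $k=1$ to a $\Sigma^1_1$-complete set $A$. By Lemma 3 and Corollary 1, some pair of traces satisfies $\mathit{good}_e$ iff $e\in A$. This settles $\exists\exists$ in both versions.

In the context version, a single trace can carry the ruler together with the tracks required of $z$. So, for any two quantifiers, $Q_1r.Q_2z.\,\mathit{good}_e$ has a singleton model if $e\in A$. It has no model if $e\notin A$.

In the stuttering version, consider

$$\forall r.\exists z.\ (\mathit{inf}\to\mathit{good}_e)\wedge\big(\neg\mathit{inf}\to\mathbf{GF}(b_z\leftrightarrow\mathbf X\neg b_z)\big).$$

Every model contains a trace with infinitely many blocks, and hence a pair satisfying $\mathit{good}_e$. Conversely, such a pair forms a model. Its second trace contains no $b$, so each of the two traces is a witness for the other. ∎

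Satisfiability for GHyLTL$_{S+C}$ is in $\Sigma^1_1$ [15, Theorem 2]. Also, each prefix outside $\forall^+\cup\exists\forall^*$ has $\exists\exists$ or $\forall\exists$ as a subsequence. This completes the classification.

**Theorem 1.** *Satisfiability for a prefix $Q$ is PSpace-complete if $|Q|=1$, or if the logic is HyperLTL$_S$ and $Q\in\forall^+\cup\exists\forall^*$. In all other cases, it is $\Sigma^1_1$-complete for HyperLTL$_S$, HyperLTL$_C$, and prenex GHyLTL$_{S+C}$.*

## 5 Model-Checking

We prove an upper bound, then a matching lower bound, and then reduce the number of propositions to one.

The upper bound does not need prenex form. The $\Sigma_0$- and $\Pi_0$-formulas are the quantifier-free ones. The $\Sigma_{k+1}$- and $\Pi_{k+1}$-formulas form the least pair of classes such that:

- both contain the $\Sigma_k$- and $\Pi_k$-formulas and are closed under disjunction, contexts, and temporal operators;
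- negation maps each class into the other;
- the first is closed under $\exists$ and the second under $\forall$.

**Lemma 6.** *For $k\ge1$, model-checking is in $\Sigma^1_k$ for $\Sigma_k$-sentences of GHyLTL$_{S+C}$, and in $\Pi^1_k$ for $\Pi_k$-sentences.*

*Proof.* We translate formulas into arithmetic, with a set variable for each trace and a number variable for each pointer. The context of each subformula occurrence is determined syntactically.

Membership in $\mathrm{Tr}(\mathcal T)$ is arithmetical, because this set is closed. The truth of a given PLTL formula at a position is arithmetical in the trace. Hence, so are the relations "$j$ is the $m$-th $\Gamma$-successor of $i$" and "$j$ is the $m$-th $\Gamma$-predecessor of $i$".

Thus, a temporal operator contributes only number quantifiers and arithmetical conditions, and its arguments occur positively. A trace quantifier becomes a set quantifier of the same kind with an arithmetical guard. By induction and (A1), we can compute a $\Sigma^1_k$ (respectively $\Pi^1_k$) sentence that is true iff $\mathcal T\models\varphi$. ∎

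In the lower bound for $k\ge2$, the ruler is chosen universally and the table existentially. If the blocks of $r$ have wrong lengths, then $z$ is used to expose the error instead.

**Lemma 7.** *Let $|Q|\ge2$. Model-checking for the prefix $Q$ is $\mathcal C(Q)$-hard for HyperLTL$_S$ and for HyperLTL$_C$. This holds for a fixed full system, and it also holds for a fixed sentence.*

*Proof.* Negating a sentence dualizes its prefix, so we may assume that $Q$ ends with $\exists$. By passing to a subsequence, we may assume that $Q=\exists\exists$ or that $Q=Q_1\cdots Q_k$ is alternating with $k\ge2$. Let $A$ be $\mathcal C(Q)$-complete, and take $M$ from Lemma 1.

For $Q=\exists\exists$, the full system satisfies $\varphi_e=\exists r.\exists z.\,\mathit{good}_e$ iff $e\in A$, as in Lemma 5.

Otherwise, use variables $x_1,\dots,x_k$ with $r=x_{k-1}$ and $z=x_k$. Let $\delta_j=d_{x_j}$ for $1\le j\le k$, and define

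$$\varphi_e=Q_1x_1\cdots Q_{k-2}x_{k-2}.\,\forall r.\,\exists z.\ \ \mathit{inf}\to\big(\mathit{fit}\wedge(\mathit{reg}\to\mathit{run}_e)\big).$$

Fix traces for $x_1,\dots,x_{k-2}$, and let $X_1,\dots,X_{k-2}$ be the inputs read from them. There are three cases for $r$.

- If $r$ violates $\mathit{inf}$, then every $z$ satisfies the body.
- If $r$ satisfies $\mathit{inf}$ but is not a ruler, choose $z$ to satisfy $\mathit{fit}$. Then $\mathit{reg}$ fails by Lemma 3, so the body holds.
- If $r$ is a ruler, the body is equivalent to $\mathit{fit}\wedge\mathit{run}_e$. By Corollary 1, a suitable $z$ exists iff $M$ accepts $(e,X_1,\dots,X_k)$ for some $X_k$, where $X_{k-1}$ is read from $r$.

Every set $X_{k-1}$ is read from some ruler. So, the subformula starting at $\forall r$ holds iff for all $X_{k-1}$ there is an $X_k$ such that $M$ accepts. Likewise, the inputs read from the outer variables range over all sets. Hence, the full system satisfies $\varphi_e$ iff $e\in A$.

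To fix the sentence, delete $\mathit{num}_e$, the only part that depends on $e$. Replace the full system by one whose traces are all those with $\mathit{in}$-track $1^{t_e}0^\omega$. Such a system is computable from $e$. The other tracks remain unrestricted, so the same argument applies. ∎

**Lemma 8.** *The lower bounds of Lemma 7 hold for the full system over one proposition, which has two vertices.*

*Proof.* Let $p_1,\dots,p_m$ be the propositions of $\varphi_e$, with $p_m=b$. Encode a letter with truth values $v_1,\dots,v_m$ by the word

$$011\,0v_1\,0v_2\cdots0v_m$$

of length $\lambda=2m+3$ over a single proposition $p$. The set of encoded traces is LTL-definable. On an encoded trace, $\mathit{start}=\mathbf Xp\wedge\mathbf X^2p$ holds exactly at the first positions of code words. Throughout each code word, the formula

$$\theta=(\neg\mathbf X\,\mathit{start})\ \mathbf U\ (\mathbf X\,\mathit{start}\wedge p)$$

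has the value of the last bit of that word, which is the encoded value of $b$.

Rewrite the body of $\varphi_e$ recursively by

$$\begin{aligned}
(p_i)_x&\mapsto\mathbf X^{2i+2}p_x,&\psi_1\mathbf U\psi_2&\mapsto(\mathit{start}_r\to\psi_1)\,\mathbf U\,(\mathit{start}_r\wedge\psi_2),\\
\mathbf X\psi&\mapsto\mathbf X^\lambda\psi,&\mathbf X_{\{b\}}\psi&\mapsto\mathbf X^{\lambda-1}\mathbf X_{\{\theta\}}\psi.
\end{aligned}$$

By induction, truth is preserved when all traces are encoded and all pointers are multiplied by $\lambda$. For atoms, we use that the variable of each atom of $\varphi_e$ lies in the current context. For the until, we use that every context of $\varphi_e$ contains $r$.

In the last rule, $\mathbf X^{\lambda-1}$ reaches the end of the current code word. Then $\mathbf X_{\{\theta\}}$ reaches the start of the next code word with a different value of $b$. If there is none, it reaches the start of the next code word. By Remark 1, this simulates $\mathbf X_{\{b\}}$.

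Finally, relativize all quantifiers to encoded traces. Moving the guards into the body leaves the prefix unchanged. ∎

Together with Lemma 4, these lemmata give our main result.

**Theorem 2.** *For HyperLTL$_S$, HyperLTL$_C$, and prenex GHyLTL$_{S+C}$, model-checking for a prefix $Q$ is PSpace-complete if $|Q|=1$, and $\mathcal C(Q)$-complete otherwise. For each $Q$ with $|Q|\ge2$, hardness holds for a fixed sentence, and it also holds for a fixed system with two vertices. In both cases, one label besides $\emptyset$, or one context besides $\mathsf{VAR}$, suffices.*

The last statement is optimal. HyperLTL$_S$ with a single label has decidable model-checking [3], and HyperLTL$_C$ with only the context $\mathsf{VAR}$ is HyperLTL.

Non-prenex sentences can reuse variables, which strengthens the equivalence from [15] in another way.

**Corollary 2.** *Model-checking GHyLTL$_{S+C}$ with two variables is equivalent to truth in second-order arithmetic. This holds for the full system over one proposition, using only stuttering or only contexts.*

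*Proof.* The translation in Lemma 6 gives the upper bound. Given a sentence $\chi$ of arithmetic, apply Lemma 1 to $\{e\mid\chi\text{ is true}\}$ with a suitable $k\ge2$. We modify the sentence $\varphi_0$ of Lemma 7.

Name the variables alternately $r$ and $z$, ending with $z$. Take fresh propositions $d_1,\dots,d_{k-1}$, and let $\delta_j=(d_j)_r$ for $1\le j<k$. For $2\le j<k$, relativize the $j$-th quantifier to

$$\mathbf G\bigwedge_{1\le i<j}\big((d_i)_r\leftrightarrow(d_i)_z\big).$$

The $j$-th quantifier now chooses the $d_j$-track and inherits the earlier choices. Thus, the last $r$ carries $X_1,\dots,X_{k-1}$, and its $b$-track is unrestricted. The arguments of Lemmata 7 and 8 apply, with all guards left in place. ∎

## 6 Finite-State Satisfiability

Quantifying over transition systems is number quantification. So, by Lemma 6 and (A1), finite-state satisfiability for a prefix $Q$ is in $\mathcal C(Q)$. For universal prefixes, the problem is much easier.

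**Lemma 9.** *For $n\ge2$, finite-state satisfiability for the prefix $\forall^n$ is $\Sigma^0_1$-complete for HyperLTL$_C$ and prenex GHyLTL$_{S+C}$.*

*Proof.* Every transition system has an ultimately periodic trace, and universal sentences are preserved under subsets. So, we need only search for an ultimately periodic $\sigma$ with $\{\sigma\}\models\varphi$.

On such a trace, each set $K$ of $\Gamma$-changepoints is effectively ultimately periodic. Hence, the function $i\mapsto|K\cap[0,i]|$ is definable in Presburger arithmetic. So are the iterated successor and predecessor relations, with the number of iterations as an argument. The translation of Lemma 6 therefore yields a Presburger sentence, and $\{\sigma\}\models\varphi$ is decidable.

For hardness, let $A$ be $\Sigma^0_1$-complete. Let $M$ have the single input $e$, read from $\mathit{in}_z$, and let it reach $q_{\mathrm{acc}}$ iff $e\in A$. Take the context version of

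$$\forall r.\forall z.\ \mathit{inf}\wedge\mathit{fit}\wedge\mathit{first}\wedge\mathit{num}_e\wedge\mathbf X(q_0,\triangleright)_z\wedge\big((\mathit{grow}\wedge\mathit{step})\ \mathbf U\ (\mathit{grow}\wedge\mathit{step}\wedge\mathit{acc})\big).$$

If this sentence has a model, then $e\in A$ by Lemma 3(2).

Conversely, suppose that $q_{\mathrm{acc}}$ occurs in row $j$. Take one trace carrying a ruler, the table, and the required $\mathit{in}$-track. On the tracks for $b$ and $\Delta$, keep rows $0,\dots,j+2$ and repeat the last two of them forever. This preserves $\mathit{inf}\wedge\mathit{fit}$. It also preserves $\mathit{grow}\wedge\mathit{step}$ in rows $0,\dots,j$, where these formulas do not look beyond row $j+2$. We obtain an ultimately periodic singleton model. ∎

For the remaining lower bounds, the sentence must rule out systems with too few traces. Two adjacent quantifiers $\forall\exists$ can do this in addition to their original task.

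**Lemma 10.** *If $Q$ contains $\forall\exists$ as a factor, then finite-state satisfiability for $Q$ is $\mathcal C(Q)$-hard for HyperLTL$_S$ and for HyperLTL$_C$.*

*Proof.* We reduce from model-checking on the full system (Lemma 7). Let $\varphi$ have prefix $Q$ and body $\psi$, and let $\forall x.\exists y$ be adjacent quantifiers.

Add a fresh proposition $g$. Identify the letters with the digits $0,\dots,B-1$, where $B-1$ is the letter containing all propositions. Write $[a]_x$ for "the current letter of $x$ is $a$". The formula

$$\mathit{inc}=([B-1]_x\wedge[0]_y)\ \mathbf U\ \Big(\Big(\bigvee_{a<B-1}[a]_x\wedge[a+1]_y\Big)\wedge\mathbf{XG}\bigwedge_p(p_x\leftrightarrow p_y)\Big)$$

says that $y$ is $x$ plus one, with the least significant digit first. If $x$ contains $g$ only finitely often, then exactly one $y$ satisfies $\mathit{inc}$, and this $y$ also contains $g$ only finitely often. Let $\varphi'$ have the same quantifiers as $\varphi$ and the body

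$$\mathbf{FG}\neg g_y\ \wedge\ (\mathbf{FG}\neg g_x\to\mathit{inc})\ \wedge\ (\mathbf{GF}g_x\to\psi).$$

On the full system, $\varphi'$ is equivalent to $\varphi$. Indeed, if $x$ contains $g$ finitely often, then its increment is a witness for $y$, whatever the other variables are. For the remaining $x$, we have only restricted the $g$-tracks of $x$ and $y$, which $\psi$ ignores.

Now assume $\mathcal T\models\varphi'$. By the first conjunct, $\mathcal T$ has a trace that contains $g$ finitely often. By the second, it has all iterated increments of this trace. For each $m$, their first $m$ digits run through all residues modulo $B^m$. So, every finite word extends to a trace of $\mathcal T$. As $\mathrm{Tr}(\mathcal T)$ is closed, it contains all traces. Hence, $\varphi'$ is finite-state satisfiable iff the full system satisfies $\varphi$. ∎

For prefixes in $\exists^+\forall^+$, we instead demand a single trace that contains all relevant finite words. A finite system with such a trace has every table as a suffix of some trace.

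**Lemma 11.** *Finite-state satisfiability is $\Sigma^1_2$-hard for HyperLTL$_S$ with prefix $\exists\exists\forall$, and for HyperLTL$_C$ with prefix $\exists\forall$.*

*Proof.* Let $A$ be $\Sigma^1_2$-complete. Lemma 1, applied to its complement, gives a machine $M$ such that $e\in A$ iff there is an $X_1$ for which $M$ accepts no $(e,X_1,X_2)$. Let $\delta_1=d'_r$ for a fresh proposition $d'$. Put $P=\Delta\cup\{\mathit{in},d,\#\}$, where $\#$ is also fresh.

Let $M'$ be a machine without inputs whose tape has an output track over $2^P$. It writes all finite words over $2^P$ on this track, one after the other, and never erases them. We choose its table alphabet $\Delta'$, including the delimiters, disjoint from the other propositions. Let $o\colon\Delta'\to2^P$ extract the output letter, with value $\emptyset$ on delimiters.

For a variable $y$, let $\mathit{rich}(y)$ be the conjunction of

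- $\mathit{inf}\wedge\mathit{fit}\wedge\mathit{reg}\wedge\mathit{tab}$, built for $M'$ with $y$ in place of $z$, and
- $\mathbf G\bigwedge_{\alpha\in\Delta'}\big(\alpha_y\to\text{“the letter of }r\text{, restricted to }P\text{, is }o(\alpha)\text{”}\big)$.

If $\mathit{rich}(y)$ holds, then $r$ is a ruler by Lemma 3. Moreover, each finite word over $2^P$ occurs on $r$ in all sufficiently late blocks. In particular, it occurs in a block where $b$ is false, and $\#$ holds infinitely often on $r$.

Let $\mathit{last}=\#_z\wedge\mathbf{XG}\neg\#_z$, and define

$$\mathit{shift}(\psi)=\begin{cases}\mathbf F\,\mathit{last}\wedge\mathbf X_{\{\mathbf F\#\}}\psi&\text{in the stuttering version,}\\ \langle z\rangle\mathbf F(\mathit{last}\wedge\langle\mathsf{VAR}\rangle\mathbf X\psi)&\text{in the context version.}\end{cases}$$

Suppose that $\#$ holds infinitely often on $r$. Then both versions say that $z$ has a last $\#$, and that $\psi$ holds with $z$ just after it and $r$ at position $1$. The sentences for the two logics are

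$$\begin{aligned}
&\exists r.\exists y.\forall z.\ \ \mathbf X\,\mathit{rich}(y)\wedge\neg\mathit{shift}(\mathit{fit}\wedge\mathit{run}_e),\\
&\exists r.\forall z.\ \ \Big(\big(\mathbf G\textstyle\bigwedge_p(p_r\leftrightarrow p_z)\big)\to\mathbf X\,\mathit{rich}(z)\Big)\wedge\neg\mathit{shift}(\mathit{fit}\wedge\mathit{run}_e).
\end{aligned}$$

By Remark 1, the results of Section 3 apply to the suffixes reached by $\mathbf X$ and by $\mathit{shift}$.

Assume $e\in A$, with witness $X_1$. From position $1$ on, let $r$ be a ruler that encodes $X_1$ on its $d'$-track and carries the $o$-image of the table of $M'$. Put the table of $M'$ on $y$ from position $1$ on, or on $r$ itself in the context version. The first conjunct holds by construction, and the second by Corollary 1. So, the full system is a model.

Conversely, let $\mathcal T$ be a model, with witness $r$. The first conjunct, with $z=r$ in the context version, shows that $r$ has the properties above from position $1$ on. Let $X_1$ be the input read from this suffix.

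Let $w\in(2^P)^\omega$. After restricting labels to $P\cup\{b\}$, each prefix of $w$ labels a path that starts at a reachable vertex. By König's lemma, so does $w$. Thus, some trace of $\mathcal T$ has a suffix that agrees with $w$ on $P$ and contains no $b$.

Suppose that $M$ accepts some $(e,X_1,X_2)$. Corollary 1 gives a witness $w'$ over $P\setminus\{\#\}$. Taking $w=\{\#\}w'$, we obtain a trace of $\mathcal T$ that satisfies $\mathit{shift}(\mathit{fit}\wedge\mathit{run}_e)$ when assigned to $z$. This contradicts the second conjunct. Hence, $e\in A$. ∎

Every prefix either has the factor $\forall\exists$ or has the form $\exists^m\forall^n$. The only prefixes not yet covered are $\exists^m$ with $m\ge2$. A sentence with such a prefix is satisfiable iff the full system satisfies it, so Lemma 5 applies.

**Theorem 3.** *Finite-state satisfiability for a prefix $Q$ has the following complexity.*

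1. *For HyperLTL$_S$, it is PSpace-complete if $Q\in\forall^+\cup\exists\forall^*$, and $\mathcal C(Q)$-complete otherwise.*
2. *For HyperLTL$_C$ and prenex GHyLTL$_{S+C}$, it is PSpace-complete if $|Q|=1$, $\Sigma^0_1$-complete if $Q=\forall^n$ with $n\ge2$, and $\mathcal C(Q)$-complete otherwise.*

## 7 Adding Fixpoints

A sentence of $H_\mu$ [12] consists of a prefix of trace quantifiers and a body

$$\psi::=p_x\mid Z\mid\neg\psi\mid\psi\vee\psi\mid\bigcirc_x\psi\mid\mu Z.\psi,$$

in which fixpoint variables are bound and occur positively. For $n$ given traces, the body is a modal $\mu$-calculus formula over the set $\mathbb N^n$ of pointer tuples. The operator $\bigcirc_x$ increments only the pointer of $x$. We write $\nu$ for greatest fixpoints. The original syntax also has single-trace fixpoint formulas as atoms, and these are definable in the grammar above.

HyperLTL$_C$ embeds into $H_\mu$ with the same prefix. In context $C$, the operator $\mathbf X$ is the composition of the $\bigcirc_x$ with $x\in C$, and until is a least fixpoint.

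Let $\mathcal C^+(Q)$ be $\Sigma^1_{k+1}$ if $\mathcal C(Q)=\Sigma^1_k$, and $\Pi^1_{k+1}$ if $\mathcal C(Q)=\Pi^1_k$.

**Lemma 12.** *Satisfiability for $H_\mu$ is in $\Sigma^1_2$. For a prefix $Q$, model-checking and finite-state satisfiability are in $\mathcal C^+(Q)$. For $Q\in\forall^+$, finite-state satisfiability is in $\Sigma^0_1$.*

*Proof.* A body holds iff the verifier wins its evaluation game [7]. This is a parity game on a countable arena that is computable from the body and the traces. The statement that some strategy wins all plays is $\Sigma^1_2$. Applying this to the negated body too, we see that truth is uniformly $\Delta^1_2$ in the traces (cf. [14]). The innermost quantifier block therefore yields a $\Sigma^1_2$ or $\Pi^1_2$ predicate, and each further block adds one level. Quantification over transition systems adds none.

For satisfiability, close one trace of a model under Skolem functions, as in [8, 15]. The result is a countable model, because the truth of the body depends only on the assigned traces. One set of numbers encodes this model, and trace quantifiers become number quantifiers. By (A1), the problem is in $\Sigma^1_2$.

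For universal prefixes, search for an ultimately periodic singleton model, as in Lemma 9. On such a trace, identifying positions with equal suffixes turns $\mathbb N^n$ into a finite bisimilar structure. The body can be evaluated on that structure. ∎

For the lower bounds, we replace acceptance by a $\Pi^1_1$ condition. A fixpoint formula checks it by following the head through the table.

**Lemma 13.** *Let $T\subseteq\mathbb N^*$ be a nonempty tree that is uniformly computable from $(e,X_1,\dots,X_k)$. There are a machine $M$ and an $H_\mu$ body $\mathit{branch}$ with the following property. If $r$ is a ruler and $z$ spells the table of $M$ on $(e,X_1,\dots,X_k)$, then $\mathit{branch}$ holds iff $T$ has an infinite branch.*

*Proof.* Number $\mathbb N^*$ computably, so that the root is $0$ and children have larger numbers than their parents. The machine lists the edges $(j,j')$ of $T$, each infinitely often, and performs a *walk* for every listed edge. A walk starts on cell $j$ in state $\mathit{go}$ and moves right in every step. It is in state $\mathit{walk}$ on cells $j+1,\dots,j'-1$ and in state $\mathit{stop}$ on cell $j'$. To know when to stop, the machine marks cell $j'-1$ beforehand. The three states are not used otherwise.

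Say that the pointers are *at $(n,j)$* if $z$ points to $c_n(j)$ and $r$ points to $t_{n+1}$. Define

$$\mathbf N\psi=\neg\mathit{end}\ \mathbf U\ (\mathit{end}\wedge\bigcirc_r\psi),$$

where the until is synchronous. From $(n,j)$, the until takes $n+4$ steps, which is the length of row $n$. Thus, $\mathbf N$ leads to $(n+1,j)$, and $\mathbf N\bigcirc_z$ leads to $(n+1,j+1)$.

For a state $q$, let $q_z$ say that the symbol on $z$ contains $q$. Put

$$\mathit{branch}=\bigcirc_z\bigcirc_r^4\ \nu Z.\,\mu Z_1.\Big[\mathbf NZ_1\vee\Big(\mathit{go}_z\wedge\mu Z_2.\,\mathbf N\bigcirc_z\big((\mathit{stop}_z\wedge Z)\vee(\mathit{walk}_z\wedge Z_2)\big)\Big)\Big].$$

The initial moves lead to $(0,0)$. The subformula starting at $\mu Z_1$ holds at $(n,j)$ iff some walk starts on cell $j$ at a time $\ge n$ and ends at a pair in $Z$. So, the greatest fixpoint holds at $(0,0)$ iff there is an infinite chronological sequence of walks, the first starting on cell $0$ and each later one starting where its predecessor stopped. Only edges are walked, and each edge is walked infinitely often. Hence, such a sequence exists iff $T$ has an infinite branch. ∎

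**Theorem 4.** *For $H_\mu$ and every prefix $Q$ with $|Q|\ge2$:*

1. *Satisfiability is $\Sigma^1_2$-complete.*
2. *Model-checking is $\mathcal C^+(Q)$-complete.*
3. *Finite-state satisfiability is $\Sigma^0_1$-complete if $Q\in\forall^+$, and $\mathcal C^+(Q)$-complete otherwise.*

*For unrestricted prefixes, satisfiability is $\Sigma^1_2$-complete, and the other two problems are equivalent to truth in second-order arithmetic.*

*Proof.* Lemma 12 gives the upper bounds, and $\Sigma^0_1$-hardness is inherited from Lemma 9.

Let $Q_1\cdots Q_k$ be alternating with $Q_k=\exists$, and let $A\in\mathcal C^+(Q_1\cdots Q_k)$. By (A3), there is a uniformly computable tree with

$$e\in A\iff Q_1X_1\cdots Q_kX_k.\ T(e,X_1,\dots,X_k)\text{ has no infinite branch}.$$

Take $M$ from Lemma 13, and redefine "$M$ accepts" to mean that this tree has no infinite branch. Then Lemma 1 holds with $\mathcal C^+$ in place of $\mathcal C$. Replace $\mathbf{GF}\,\mathit{acc}$ by $\neg\mathit{branch}$ in the context version of $\mathit{run}_e$. By Lemmata 3 and 13, Corollary 1 remains true. The new formula again depends only on the suffixes at the pointers, and on the same tracks.

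The proofs of Lemmata 5, 7, 10, and 11 use acceptance only through Lemma 1 and Corollary 1. So, their context versions yield the claimed lower bounds. All constructions are uniform in $k$, which gives the last statement. ∎

## 8 Conclusion

We have classified satisfiability, model-checking, and finite-state satisfiability for every quantifier prefix of HyperLTL with stuttering and contexts. From two quantifiers on, the complexity of model-checking depends only on the first quantifier and the number of blocks. In particular, it is the same for stuttering and for contexts. The other two problems separate these mechanisms: for the prefix $\exists\forall$, finite-state satisfiability is PSpace-complete with stuttering and $\Sigma^1_2$-complete with contexts. Fixpoints add one analytical level, so the $\Sigma^1_1$ bound of [15] on satisfiability does not extend to $H_\mu$.

A natural next step is a similar classification for A-HLTL, where the quantifier over schedules interacts with the trace prefix.

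## References

1. J. Baumeister, N. Coenen, B. Bonakdarpour, B. Finkbeiner, C. Sánchez. A temporal logic for asynchronous hyperproperties. CAV 2021.
2. A. Bombardelli, L. Bozzelli, C. Sánchez, S. Tonetta. Unifying asynchronous logics for hyperproperties. FSTTCS 2024.
3. L. Bozzelli, A. Peron, C. Sánchez. Asynchronous extensions of HyperLTL. LICS 2021. arXiv:2104.12886.
4. L. Bozzelli, A. Peron, C. Sánchez. Expressiveness and decidability of temporal logics for asynchronous hyperproperties. CONCUR 2022. arXiv:2207.02956.
5. M. R. Clarkson, B. Finkbeiner, M. Koleini, K. K. Micinski, M. N. Rabe, C. Sánchez. Temporal logics for hyperproperties. POST 2014.
6. M. R. Clarkson, F. B. Schneider. Hyperproperties. Journal of Computer Security 18(6), 2010.
7. E. A. Emerson, C. S. Jutla. Tree automata, mu-calculus and determinacy. FOCS 1991.
8. B. Finkbeiner, M. Zimmermann. The first-order logic of hyperproperties. STACS 2017.
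9. O. Finkel. On the accepting power of 2-tape Büchi automata. STACS 2006. arXiv:0712.0165.
10. O. Finkel. Highly undecidable problems for infinite computations. RAIRO Theoretical Informatics and Applications 43(2), 2009. arXiv:0901.0373.
11. H. Frenkel, M. Zimmermann. The complexity of second-order HyperLTL. CSL 2025.
12. J. O. Gutsfeld, M. Müller-Olm, C. Ohrem. Automata and fixpoints for asynchronous hyperproperties. POPL 2021.
13. D. Harel. Effective transformations on infinite trees, with applications to high undecidability, dominoes, and fairness. Journal of the ACM 33(1), 1986.
14. R. S. Lubarsky. μ-definable sets of integers. Journal of Symbolic Logic 58(1), 1993.
15. G. Regaud, M. Zimmermann. The complexity of generalized HyperLTL with stuttering and contexts. GandALF 2025, EPTCS 428, 161–176. arXiv:2509.14095.
16. G. Regaud, M. Zimmermann. The complexity of generalized HyperLTL with stuttering and contexts. Journal version, 2026. arXiv:2504.08509.
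17. G. Regaud, M. Zimmermann. The complexity of asynchronous HyperLTL. 2026. arXiv:2606.06091.
18. H. Rogers. Theory of Recursive Functions and Effective Computability. MIT Press, 1987.
19. A. P. Sistla, E. M. Clarke. The complexity of propositional linear temporal logics. Journal of the ACM 32(3), 1985.
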